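\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{d_\mathrm{v}}
\newcommand{\dc}{d_\mathrm{c}}
\newcommand{\ee}{\mathrm{e}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remk}{Remark}

\begin{document}

\title{LLR Growth Needed to Overcome Isolated Elementary Trapping Sets of Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast the log-likelihood ratios (LLRs) outside a trapping set must grow for the sum-product decoder to correct the set.
The setting is the additive white Gaussian noise channel above the decoding threshold, with one elementary trapping set in a long regular low-density parity-check (LDPC) code that has variable degree $\dv\ge3$ and otherwise logarithmic girth.
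The growth is prescribed by a saturation level that starts high, rises at least quadratically, and gains somewhat less than a factor $\dv-1$ per iteration.

The linear model of earlier work calls for a growth rate above the spectral radius $r$ of the set.
We prove that any rate above $2r-(\dv-1)$ suffices, which doubles the tolerable shortfall from $\dv-1$.
We construct sets showing that the factor two is optimal for every $\dv$, and that the bound is attained at integer $r>\dv/2$.
We then characterize the saturation schedules that correct every non-codeword elementary set.
A level of size $O(l^3)$ at iteration $l$ can do so, while no level proportional to $(\dv-1-\epsilon)^l$ can.
Finally, we give a set with $\dv=12$ for which raising the growth rate turns success into failure.
\end{abstract}

\begin{IEEEkeywords}
Low-density parity-check (LDPC) code, sum-product algorithm (SPA) decoding, density evolution, error floor, saturation, trapping set.
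\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{terative} decoding of Gallager's low-density parity-check (LDPC) codes \cite{Gal63} gives error rates that fall steeply once the signal-to-noise ratio (SNR) passes a threshold.
At higher SNR the curve often flattens into an \emph{error floor}.
MacKay and Postol \cite{MP03} and Richardson \cite{Ric03} traced this behavior to small subgraphs of the Tanner graph, now called trapping sets (TSs).
An $(a,b)$ TS has $a$ variable nodes and $b$ check nodes of odd degree.

A standard account of the floor on the additive white Gaussian noise (AWGN) channel compares two growth rates.
In Sun's linear model \cite{Sun}, the wrong log-likelihood ratios (LLRs) inside an elementary TS grow like $r^l$, where $l$ counts iterations and $r$ is a spectral radius attached to the set.
The set is corrected, whatever its channel values, if the LLRs arriving from outside grow faster.
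Schlegel and Zhang \cite{SZ10,ZS13} and Butler and Siegel \cite{BSfloor} refined this model and used it to explain why saturation of messages raises the floor.
For variable degree $\dv$, Butler and Siegel \cite{BSDE} used the Gaussian approximation to density evolution (DE) to find when the outside mean attains the rate $r$ or the full rate $\dv-1$.
They regard growth at rate $r$ as necessary for overcoming the set.

Nonlinear analyses are available at the two extremes of growth.
Zhang and Siegel \cite{ZS14} showed that non-saturating decoders correct a sufficiently separated TS when the other bits are received correctly.
Tomasoni, Bellini, and Ferrari \cite{TBF} studied min-sum decoding at a constant saturation level, assuming that all outside messages are saturated, and later treated scaled min-sum \cite{FTB}.
They obtain a computable threshold on the channel values of each set.

The present work determines how far the growth requirement of \cite{BSDE} can be lowered.
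We impose a chosen growth law on the sum-product algorithm (SPA) by raising its saturation level from one iteration to the next.
We then analyze the exact decoder, through all iterations, on long regular codes containing an isolated elementary TS.
Under the assumptions of Section~\ref{sec-pre}, we find the following.
Growth at any rate above $2r-(\dv-1)$ corrects the set (Theorem~\ref{T-suff}).
The outside rate may therefore fall short of $\dv-1$ by twice as much as the linear model allows, and this factor of two cannot be increased (Theorem~\ref{T-sharp}).
To correct all such sets, it is necessary and sufficient to approach the rate $\dv-1$ in arbitrarily long and late bursts (Theorem~\ref{T-univ}).
The bursts can be so rare that the overall growth is polynomial (Corollary~\ref{C-poly}).

Several tools are borrowed.
Our normalized recursion is essentially the scaled min-sum model of \cite{TBF,FTB} with zero channel input, and we use its monotonicity as \cite{TBF} does.
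The Bhattacharyya recursion for saturated DE is that of Kudekar, Richardson, and Iyengar \cite{KRI}.
The passage from DE to block errors by way of logarithmic girth follows \cite{Gal63,LTZC}.

\section{Preliminaries}
\label{sec-pre}

\begin{ass}
The codes are binary and $(\dv,\dc)$-regular, with $\dc>\dv\ge3$.
We write $s\triangleq\dv-1$ and $k\triangleq\dc-1$.
\end{ass}

\begin{ass}
The channel is binary-input AWGN, with SNR above the DE threshold of the non-saturating SPA.
\end{ass}

By symmetry we may suppose that the all-zero word is sent.
The channel LLRs $\lambda_v$ are then independent Gaussians with mean $m_\lambda$ and variance $2m_\lambda$.
Let $[x]_K$ denote $x$ clipped to $[-K,K]$, and let $x^+=\max\{x,0\}$.
These operations, and all inequalities, apply to vectors entrywise.
Given levels $K_l>0$, the decoder starts from $x^{(0)}_{v\to c}=[\lambda_v]_{K_0}$ and computes
\begin{gather*}
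y^{(l)}_{c\to v}=2\tanh^{-1}\prod_{w\ne v}\tanh\big(x^{(l)}_{w\to c}/2\big),\\
\tilde x^{(l+1)}_{v\to c}=\lambda_v+\sum_{c'\ne c}y^{(l)}_{c'\to v},\qquad
x^{(l+1)}_{v\to c}=\big[\tilde x^{(l+1)}_{v\to c}\big]_{K_{l+1}},
\end{gather*}
where sums and products run over neighbors.
The decision on $v$ at iteration $l$ is the sign of $\lambda_v+\sum_c y^{(l)}_{c\to v}$.
The \emph{schedule} is the sequence of ratios $\gamma_l\triangleq K_{l+1}/K_l$, and $K_0$ is a separate parameter.

\begin{ass}
\label{A-sched}
We have $1\le\gamma_l<s$ for all $l$, $\gamma_l\le s-l^{-1/2}$ for all large $l$, and $\liminf_l K_l/l^2>0$.
\end{ass}

This includes the \emph{geometric} schedules $\gamma_l\equiv\gamma$ with $1<\gamma<s$.
Define the slack $\eta_l\triangleq sK_l-K_{l+1}$.
Assumption~\ref{A-sched} gives
\begin{equation}
\label{slack}
K_l=o(s^l),\qquad \eta_l\ge K_l/\sqrt l=\Omega(l^{3/2})\quad\text{for large $l$}.
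\end{equation}
In particular, $\inf_l\eta_l$ is positive, and it is proportional to $K_0$.
We measure a schedule by its \emph{peak rate}
\begin{equation*}
\hat\gamma\triangleq\inf_{L\ge1}\ \limsup_{l\to\infty}\,(K_{l+L}/K_l)^{1/L}\in[1,s],
\end{equation*}
known in stability theory as the upper Bohl exponent.
It is at least the average rate $\limsup_l K_l^{1/l}$, and it equals $\gamma$ for a geometric schedule.

\begin{ass}
The TS $S$ has at least two variable nodes, and its induced subgraph $G_S$ is connected.
It is elementary, meaning that every check has degree one or two in $G_S$.
It is not a codeword, so $b\ge1$.
\end{ass}

As in \cite{Sun,BSfloor}, the state $\vect{x}_l$ lists the messages sent from $S$ to its degree-two checks.
The $(0,1)$-matrix $\A$ has a one in row $v\to c$ and column $w\to c'$ when $c'\ne c$ joins $v$ to $w\ne v$.
Its spectral radius satisfies $r<s$ \cite{Sun,BSfloor}.
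The entry of $\vect{u}\triangleq s\one-\A\one$ at $v\to c$ is the number of degree-one checks at $v$.

\begin{ass}
The TS is isolated.
That is, it lies in a sequence of \emph{host} Tanner graphs, of lengths $n\to\infty$, in which contracting $G_S$ to one node leaves a multigraph of girth at least $\alpha\ln n$, for a fixed $\alpha>0$.
\end{ass}

Every $S$ has hosts.
Suppose that $G_S$ has $m$ checks, and take a regular Tanner graph of logarithmic girth \cite{Gal63}.
Delete $a$ variable nodes and $m$ check nodes at logarithmic distance from one another, and insert $G_S$.
There are now $m\dc$ open sockets on each side, which we match arbitrarily.
Any new cycle of the contracted graph contains an old path between two distinct neighbors of deleted nodes, so it has logarithmic length.

In each of the next two definitions, the stated property must hold for every SNR above the threshold, all sufficiently large $K_0$, and every sequence of hosts.
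A schedule \emph{corrects} $S$ if, with probability tending to one as $n\to\infty$, all $n$ decisions are right at every iteration $l\ge\alpha\ln n$.
The set $S$ \emph{traps} the schedule if, with probability bounded away from zero as $n\to\infty$, some decision in $S$ is wrong at every iteration.
In the second case, no stopping rule and no increase in length removes the floor.

Last, we record some properties of a check node with inputs $x_1,\dots,x_k$ and output $y$.
The sign of $y$ is the product of the input signs, and $|y|\le\min_i|x_i|$.
Also, $\ee^{-y}$ is the sum of $\prod_{i\in I}\ee^{-x_i}$ over sets $I$ of odd size, divided by the same sum over sets of even size.
Every odd set is an even set with one element added, so
\begin{equation}
\label{chk}
\ee^{-y}\le\sum_i\ee^{-x_i},\qquad\text{and hence}\qquad y\ge\min_i x_i-\ln k .
\end{equation}
If one input is $x\in[-K,K]$ and the others equal $K$, then $|y-x|\le\ln k$, by \eqref{chk} and oddness in $x$.

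Call a message \emph{inward} if it goes from a variable node outside $S$ to a check of $G_S$.
When all inward messages at iteration $l$ equal $K_l$, we obtain
\begin{equation}
\label{state}
\tilde{\vect{x}}_{l+1}=\A\vect{x}_l+K_l\vect{u}+\vect{B}\boldsymbol{\lambda}+\vect{e}_l,\qquad \|\vect{e}_l\|_\infty\le s\ln k,
\end{equation}
where $\vect{B}\boldsymbol{\lambda}$ has the entry $\lambda_v$ at $v\to c$.
Up to a vanishing error, the normalized state $-\vect{x}_l/K_l$ is then updated by $\Phi_{\gamma_l}$, where
\begin{equation*}
\Phi_\gamma(\z)\triangleq\big[(\A\z-\vect{u})/\gamma\big]_1 .
\end{equation*}
Positive entries of $\z$ represent wrong messages.
The map $\Phi_\gamma$ is monotone and $s$-Lipschitz in the maximum norm.
We write $\Phi_{l,L}\triangleq\Phi_{\gamma_{l+L-1}}\circ\dots\circ\Phi_{\gamma_l}$.

\begin{remk}
Removing the clipping from $\Phi_\gamma$ gives the linear model at large LLRs.
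The cap would be present even if the nodes of $S$ did not saturate, because a degree-two check cannot emit a magnitude larger than its outside inputs.
This cap is noted in \cite{BSfloor} and then linearized.
\end{remk}

\section{Analysis Using DE with Rising Saturation}

We first prove three lemmas that reduce the behavior of the whole decoder to that of $\Phi_\gamma$.
From here on, ``message'' means a variable-to-check message.
Let $X_l$ be such a message at iteration $l$ on a cycle-free graph, and let $\tilde X_l$ be its value before clipping.

\begin{lem}
\label{L-DE}
If $K_0$ is large enough, then $\Pr\{X_{l+1}\ne K_{l+1}\}\le(2k)^s\ee^{-\eta_l/2}$ for all large $l$.
\end{lem}
\begin{IEEEproof}
Let $B_l=\mathbb{E}\,\ee^{-X_l/2}$.
By \eqref{chk}, $\ee^{-y/2}\le\sum_i\ee^{-x_i/2}$.
Independence and $\mathbb{E}\,\ee^{-\lambda_v/2}\le1$ then give
\begin{equation*}
\mathbb{E}\,\ee^{-\tilde X_{l+1}/2}\le(kB_l)^s,\qquad B_{l+1}\le(kB_l)^s+\ee^{-K_{l+1}/2}.
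\end{equation*}
Define $C$ by $C^{s-1}=2k^s$, and put $\beta_l=-\ln(CB_l)$ and $\kappa_l=K_l/2-\ln(2C)$.
Bounding the sum by twice its larger term yields $\beta_{l+1}\ge\min\{s\beta_l,\kappa_{l+1}\}$.
For large $K_0$ we have $s\kappa_l-\kappa_{l+1}=\eta_l/2-(s-1)\ln(2C)\ge0$ for all $l$.

Without saturation, $B_l\to0$ above the threshold \cite[Ch.~4]{RU}, so $\beta_t\ge2$ for some $t$.
With or without saturation, $|X_t|$ is at most the sum of the $|\lambda_v|$ over a finite tree.
Dominated convergence therefore gives $\beta_t\ge1$ for all large $K_0$.
By induction, $\beta_l\ge\min\{s^{l-t},\kappa_l\}$ for $l\ge t$.
By \eqref{slack} the minimum is eventually $\kappa_l$, which says that $B_l\le2\ee^{-K_l/2}$.
Markov's inequality now gives
\begin{equation*}
\Pr\{\tilde X_{l+1}<K_{l+1}\}\le\ee^{K_{l+1}/2}(kB_l)^s\le(2k)^s\ee^{-\eta_l/2}.
\end{equation*}
\end{IEEEproof}

Now fix a host with $n$ large, and let $N=\lfloor(\alpha/5)\ln n\rfloor$ and $N'=\lceil N/2\rceil$.
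The \emph{inputs} of a message $v\to c$ are the messages $w\to c'$ with $c'\ne c$ adjacent to $v$ and $w\ne v$.
For $v\notin S$, a \emph{route of length $j$} for $v\to c$ is a non-backtracking walk $c,v=v_1,c_1,\dots,v_j,c_j$ in which $c_j$ is the first of $c_1,c_2,\dots$ to lie in $G_S$.
The contracted graph has girth above $4N+2$, so each message has at most one route of length at most $N+1$.
The message has \emph{order $j$} if it has a route of length $j\le N$, and it is \emph{free} otherwise.
The girth condition and the uniqueness of routes give the following facts.
\begin{enumerate}
\item Inward messages are free. At iterations $l\le N$, a free message has the law of $X_l$ and does not depend on the channel values in $S$.
\item Each input of a free message is free or has order $N$.
\item A message of order $j\ge2$ has one input of order $j-1$, and its other inputs are free. For a message of order one, the inputs that are not free come from $S$ through a single check.
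\end{enumerate}

Let $E$ be the event that $|\lambda_v|\le N$ for all $v$ and that all free messages equal $K_l$ for $N'\le l\le N$.
Lemma~\ref{L-DE}, \eqref{slack}, and the union bound show that $\Pr E\to1$.
Let $F_t$ be the event that all inward messages equal $K_l$ for $t\le l\le N$.
The number of inward messages is fixed, so $\Pr F_t\to1$ as $t\to\infty$, uniformly in $n$.
The event $F_t$ is independent of the channel values in $S$.

Define the \emph{deficit} of a message as $\Delta^{(l)}=K_l-x^{(l)}\in[0,2K_l]$.
For large $n$ and all $l\ge N'$, \eqref{slack} gives $N+s\ln k\le\eta_l/2$.
On $E$, therefore, \eqref{chk} implies
\begin{equation}
\label{def}
\Delta^{(l+1)}_{v\to c}\le\Big(\sum_{c'\ne c}\max_{w\ne v}\Delta^{(l)}_{w\to c'}-\frac{\eta_l}{2}\Big)^{+}\qquad\text{for all } l\ge N'.
\end{equation}
While the free messages have zero deficit, fact~3 shows that a deficit moving outward along a route loses at least $\eta_l/2$ per step until it vanishes.

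\begin{lem}
\label{L-corr}
Suppose there are $L$ and $\delta>0$ such that $\Phi_{l,L}(\one)\le-\delta\one$ for infinitely many $l$.
Then the schedule corrects $S$.
\end{lem}
\begin{IEEEproof}
Given $\epsilon>0$, choose $t$ and $\Lambda$ so that, with probability at least $1-\epsilon$, the event $F_t$ holds and $|\lambda_v|\le\Lambda$ on $S$.
Assume this and $E$, and put $Q=\Lambda+s\ln k$.
By \eqref{state}, monotonicity, and the Lipschitz bound,
\begin{equation*}
-\vect{x}_{l+L}/K_{l+L}\le\Phi_{l,L}(\one)+(Ls^LQ/K_l)\one\qquad\text{for } t\le l\le N-L.
\end{equation*}
Take one of the iterations $l$ in the hypothesis, sufficiently late but independent of $n$, and let $t'=l+L$.
Then $\vect{x}_{t'}\ge(\delta K_{t'}/2)\one\ge2Q\one$, and $\eta_j\ge Q$ for all $j\ge t'$.

Let $\mu_j$ be the smallest entry of $\vect{x}_j$.
By \eqref{state}, $\mu_{j+1}\ge\min\{K_{j+1},s\mu_j-Q\}$, and induction gives
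\begin{equation*}
\mu_j\ge\min\{K_j,\ Q+Qs^{j-t'}\}\qquad\text{for } t'\le j\le N.
\end{equation*}
Since $K_j=o(s^j)$, the state has zero deficit from some iteration independent of $n$ through iteration $N$.
Starting one iteration later, so do the messages from $S$ to its degree-one checks.
For large $n$, all messages leaving $S$ thus have zero deficit for $N'\le l\le N$.

Take any message of order $j\ge1$ at iteration $N$, and follow its route backward in time.
Either we reach $S$ at an iteration $l\ge N'$, where the deficit is zero, or we reach iteration $N'$, where it is at most $2K_{N'}$.
In the latter case, the total amount subtracted in \eqref{def} is
\begin{equation*}
\sum_{l=N'}^{N-1}\frac{\eta_l}{2}\ge\frac{(N-N')K_{N'}}{2\sqrt N}>2K_{N'}.
\end{equation*}
Hence every deficit in the graph is zero at iteration $N$, and by \eqref{def} it stays zero.
From then on, every decision statistic is at least $\dv(K_l-\ln k)-N>0$.
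Since $\epsilon$ was arbitrary, the lemma follows.
\end{IEEEproof}

\begin{remk}
\label{R-fix}
The iterates of $\Phi_\gamma$ from $\one$ decrease to a fixed point.
If all its entries are negative, then Lemma~\ref{L-corr} applies to the geometric schedule of rate $\gamma$.
\end{remk}

\begin{lem}
\label{L-trap}
Let $\hat\gamma<s$.
Suppose there are a vector $\z\le\one$, positive on both edges of some degree-two check, and numbers $0<M_l\le K_l$ such that
\begin{equation}
\label{bar}
M_{l+1}\z\le M_l\A\z-K_l\vect{u}\qquad\text{for all large $l$}.
\end{equation}
Then $S$ traps the schedule.
\end{lem}
\begin{IEEEproof}
We first show that errors leaving $S$ never return to it around the cycles of the host.
Since $\hat\gamma<s$, there are $L$ and $\gamma'<s$ such that every sufficiently late run of $L$ ratios contains one that is at most $\gamma'$.
Hence there is a constant $J$ with $\sum_{j=l}^{l+J-1}\eta_j/2\ge2K_l$ for all large $l$.
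Take $n$ so large that $J<N-N'$, and assume $E$.
Suppose that the free messages have zero deficit from iteration $N'$ through some iteration $l\ge N$.
Following routes back for $J$ steps shows that all messages of order $N$ have zero deficit at iteration $l$.
By fact~2 and \eqref{def}, the free messages have zero deficit at iteration $l+1$.
By induction, they have zero deficit for all $l\ge N'$.

Fix $t$ so that $\Pr F_t\ge1/2$ and \eqref{bar} holds for $l\ge t$.
Let $H$ be the event that $\lambda_v\le-(\dv+1)K_t-s\ln k$ for all $v\in S$.
Its probability $p>0$ does not depend on $n$, and $\Pr(E\cap F_t\cap H)\ge p/2-o(1)$.
On this intersection, the inward messages equal $K_l$ for all $l\ge t$.
The decisions in $S$ are wrong for $l\le t$, and $\vect{x}_t=-K_t\one\le-M_t\z$.

If $\vect{x}_l\le-M_l\z$ for some $l\ge t$, then \eqref{state}, $H$, and \eqref{bar} give
\begin{equation*}
\tilde{\vect{x}}_{l+1}\le-M_l\A\z+K_l\vect{u}\le-M_{l+1}\z .
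\end{equation*}
Clipping preserves this bound, because $-K_{l+1}\one\le-M_{l+1}\z$.
It therefore holds for all $l\ge t$.
Let $c$ be the check named in the hypothesis, and let $v\in S$ be adjacent to it.
The decision statistic of $v$ equals $\tilde x^{(l+1)}_{v\to c}+y^{(l)}_{c\to v}$.
The first term is negative by the bound just proved.
The second is negative because one of its inputs is negative and the others equal $K_l$.
\end{IEEEproof}

We can now lower the growth requirement.

\begin{thm}
\label{T-suff}
Under Assumptions 1--5, a schedule corrects a TS of spectral radius $r$ whenever
\begin{equation*}
\hat\gamma>2r-(\dv-1).
\end{equation*}
In particular, if $r<\dv/2$, then every schedule satisfying Assumption~\ref{A-sched} corrects it.
\end{thm}
\begin{IEEEproof}
For $-\one\le\z\le\one$, put $\vect{d}=\one+\z$.
Since $\A\z-\vect{u}=\A\vect{d}-s\one$, the vector $\one+\Phi_\gamma(\z)$ is obtained by applying
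\begin{equation*}
f(\xi)=\min\{2,\ (\xi-s+\gamma)^+/\gamma\}
\end{equation*}
to each entry of $\A\vect{d}$.
The function $f$ is convex on $[0,s+\gamma]$, with $f(0)=0$ and $f(s+\gamma)=2$, and it is constant afterward.
It therefore obeys the sector bound $f(\xi)\le2\xi/(s+\gamma)$ for $\xi\ge0$, so
\begin{equation}
\label{sector}
\one+\Phi_\gamma(\z)\le\frac{2}{s+\gamma}\,\A(\one+\z).
\end{equation}
Let $\bar\gamma=(K_{l+L}/K_l)^{1/L}$.
Convexity of $\xi\mapsto\ln(s+\ee^\xi)$ gives $\prod_{j=l}^{l+L-1}(s+\gamma_j)\ge(s+\bar\gamma)^L$.
Iterating \eqref{sector}, we find
\begin{equation}
\label{window}
\|\one+\Phi_{l,L}(\one)\|_\infty\le2\,\|\A^L\|_\infty\Big(\frac{2}{s+\bar\gamma}\Big)^{L}.
\end{equation}
Choose $\gamma'$ with $2r-s<\gamma'<\hat\gamma$.
Since $\|\A^L\|_\infty^{1/L}\to r<(s+\gamma')/2$, there is an $L$ for which the right side of \eqref{window} is at most $1/2$ whenever $\bar\gamma\ge\gamma'$.
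By the definition of $\hat\gamma$, this happens for infinitely many $l$.
Lemma~\ref{L-corr} applies with $\delta=1/2$.
\end{IEEEproof}

\begin{exmp}
The $(12,4)$ and $(14,4)$ sets of the $(3,6)$-regular Margulis code have $r\approx1.696$ and $r\approx1.761$, and these are the growth rates sought in \cite{BSDE}.
When the sets are isolated in long hosts, Theorem~\ref{T-suff} lowers the two requirements to about $1.39$ and $1.52$.
\end{exmp}

To show that the theorem cannot be improved, we need sets that remain wrong at rates near $2r-s$.
Equality in the sector bound calls for messages that are fully wrong, so the degree-one checks should be spread evenly.
For $h\ge1$, take disjoint copies of the complete $s$-ary tree of depth $h$, and place an $s$-regular graph on their leaves so that the result is connected.
For instance, join the leaves of two trees by an $s$-regular bipartite graph.
Regard the vertices as variable nodes and the edges as degree-two checks, and give each root one degree-one check.
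We write $S_h$ for any TS of this form.
Connected finite covers have the same form, so the girth of $S_h$ may be as large as we like.

Consider vectors $\z$ with the value $U_j$ on messages from depth $j$ to a parent, the value $V_j$ on messages from depth $j$ to a child, and the value $V_h=U_{h+1}$ on messages between leaves.
The matrix $\A$ acts by
\begin{equation}
\label{act}
U_j\mapsto sU_{j+1}\ \ (1\le j\le h),\qquad V_j\mapsto V_{j-1}+(s-1)U_{j+1}\ \ (0\le j\le h),
\end{equation}
with $V_{-1}=0$.
The vector $\vect{u}$ is one on the \emph{root edges}, which carry $V_0$, and zero elsewhere.
For $\sqrt s\le\gamma<s$, put
\begin{equation*}
q=\gamma/s,\qquad \sigma=(1+\gamma)(1-q),\qquad \Psi_h(\gamma)=\sigma\sum_{i=0}^{h-1}(q\gamma)^i .
\end{equation*}

\begin{lem}
\label{L-tree}
Let $\sqrt s\le\gamma<s$ and $0\le\phi_0\le\min\{\Psi_h(\gamma),q\gamma\}$.
There is a vector $\z\le\one$ on $S_h$, positive between leaves, with the following properties.
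On the root edges, $\z$ equals $1-\phi_0$ and $\A\z$ equals $s-1$.
On all other edges, $\A\z\ge\gamma\z\ge0$.
If $\phi_0=\Psi_h(\gamma)<1$, then $\z$ is positive everywhere and $\A\z=\gamma\z$ off the root edges.
\end{lem}
\begin{IEEEproof}
Define $\phi_j=(\phi_{j-1}-\sigma)^+/(q\gamma)$ for $1\le j\le h$.
Since $\Psi_i=\sigma+q\gamma\Psi_{i-1}$ and $\Psi_0=0$, induction gives $\phi_j\le\Psi_{h-j}$, and so $\phi_h=0$.
We may therefore set
\begin{equation*}
U_{j+1}=q^j,\qquad V_j=q^j(1-\phi_j)\qquad(0\le j\le h).
\end{equation*}
Because $q\gamma\ge1$, the $\phi_j$ are nonincreasing, and $\phi_1\le\phi_0/(q\gamma)\le1$.
This gives the stated bounds and signs.
By \eqref{act}, $\A\z$ equals $s-1$ on the root edges, and $\A\z-\gamma\z$ vanishes on the edges carrying $U_1,\dots,U_h$.
On the edges carrying $V_j$ with $j\ge1$, it equals
\begin{equation*}
q^{j-1}(\sigma-\phi_{j-1}+q\gamma\phi_j)\ge0 .
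\end{equation*}
If $\phi_0=\Psi_h$, then $\phi_j=\Psi_{h-j}$ for all $j$, and this expression is zero.
\end{IEEEproof}

\begin{thm}
\label{T-sharp}
Under Assumptions 1--5, the following hold.
\begin{enumerate}
\item Let $r$ be an integer with $\dv/2<r\le\dv-2$, and let every node of $S$ have $s-r$ degree-one checks. Then $S$ has spectral radius $r$. The geometric schedule of rate $\gamma\in(1,s)$ corrects $S$ if $\gamma>2r-s$, and it is trapped by $S$ otherwise.
\item For every $\dv\ge3$ and all large $h$, the set $S_h$ traps a geometric schedule of rate $g_h$, where $g_h$ and the spectral radius $r_h$ of $S_h$ satisfy
\begin{equation*}
s-r_h\sim\frac{s-1}{s+1}\,s^{-h},\qquad s-g_h\sim2(s-r_h)\qquad\text{as } h\to\infty.
\end{equation*}
\end{enumerate}
Thus, for no $\dv\ge3$ can the constant $2$ in the sufficient condition $s-\hat\gamma<2(s-r)$ be replaced by a larger one.
\end{thm}
\begin{IEEEproof}
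In the first part, $\A\one=r\one$ and $\vect{u}=(s-r)\one$.
If $\gamma\le2r-s$, then \eqref{bar} holds with $\z=\one$ and $M_l=K_l$.
Otherwise Theorem~\ref{T-suff} applies.

For the second part, fix $\tau>0$ and let
\begin{equation}
\label{scale}
\gamma=s-\tau\,\frac{s-1}{s+1}\,s^{-h}.
\end{equation}
As $h\to\infty$, we have $\sigma\sim\tau(s-1)s^{-h-1}$ and $\sum_{i<h}(q\gamma)^i\sim s^h/(s-1)$.
Hence $\Psi_h(\gamma)\to\tau/s$.
For $\nu\in\{1,2\}$, consider the equation
\begin{equation}
\label{root}
\Psi_h(\gamma)=1-\frac{s-\nu}{\gamma}.
\end{equation}
Its right side tends to $\nu/s$.
By the intermediate value theorem, for large $h$ it has a solution of the form \eqref{scale}, with $\tau\to\nu$.
Apply Lemma~\ref{L-tree} at this solution, with $\phi_0=\Psi_h(\gamma)\le1$.
On the root edges, $\gamma\z$ then equals $s-\nu$.

For $\nu=1$ we have $\phi_0<1$, so $\z$ is positive and $\A\z=\gamma\z$.
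A positive eigenvector of a nonnegative matrix belongs to its spectral radius, so this solution is $r_h$.
For $\nu=2$ we have $\gamma\z\le\A\z-\vect{u}$.
Calling this solution $g_h$, we apply Lemma~\ref{L-trap} with $M_l=K_l$.
\end{IEEEproof}

\begin{exmp}
In the dominant $(8,8)$ set of the IEEE 802.3an code, $\dv=6$, each node has one degree-one check, and $r=4$ \cite{ZS13}.
For an isolated copy, the critical geometric growth rate is exactly $3$.
\end{exmp}

\begin{exmp}
Particular sets can need much less than Theorem~\ref{T-suff} asks.
Let $\dv=3$, and form $S_1$ from four trees whose eight leaves are joined in a cycle.
This is a $(12,4)$ set.
Equation~\eqref{root} with $\nu=1$ becomes $r^3=r^2+2$, so $r\approx1.696$, the value reported for the $(12,4)$ set of the Margulis code.
Yet every geometric schedule corrects it.
To see this, take the fixed point of Remark~\ref{R-fix}, which satisfies
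\begin{equation*}
V_0=[(U_1-1)/\gamma]_1,\qquad V_1=[(V_0+V_1)/\gamma]_1,\qquad U_1=[2V_1/\gamma]_1 .
\end{equation*}
Since $U_1\le1$ and $\gamma>1$, these equations give $V_0\le0$, $V_1\le0$, and $U_1\le0$ in turn.
A second pass through them makes all three inequalities strict.
\end{exmp}

We next ask which schedules work for all TSs.

\begin{thm}
\label{T-univ}
Under Assumptions 1--5, a schedule corrects every non-codeword elementary TS if and only if $\hat\gamma=\dv-1$.
If $\hat\gamma<\dv-1$, then $S_h$ traps the schedule for all large $h$.
\end{thm}
\begin{IEEEproof}
If $\hat\gamma=s$, then $\hat\gamma>2r-s$ for every $r<s$, and Theorem~\ref{T-suff} applies.

If $\hat\gamma<s$, there are $L$, $l_0$, and $\gamma'<s$ such that $K_{l+L}\le(\gamma')^LK_l$ for $l\ge l_0$.
Choose $\gamma\in[\gamma',s)$ so close to $s$ that $(s/\gamma)^L\le3/2$ and $q\gamma=\gamma^2/s\ge3/2$.
Splitting $j$ iterations into runs of length $L$ and a remainder gives
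\begin{equation}
\label{noburst}
K_{l+j}\le\tfrac32\gamma^jK_l\qquad\text{for all } l\ge l_0,\ j\ge0 .
\end{equation}
For $l\ge l_0$, put $M_l=\min_{l_0\le j\le l}\gamma^{l-j}K_j$.
By \eqref{noburst}, $M_l\le K_l\le\frac32M_l$.
Since $M_{l+1}=\min\{\gamma M_l,K_{l+1}\}$, we also have $M_l\le M_{l+1}\le\gamma M_l$.

For all large $h$ we have $\Psi_h(\gamma)\ge3/2$, and we take $\z$ from Lemma~\ref{L-tree} with $\phi_0=3/2$.
Off the root edges, $\z\ge0$ and $\vect{u}=0$, so $M_{l+1}\z\le\gamma M_l\z\le M_l\A\z$ gives \eqref{bar}.
On the root edges, $\z$ equals $-1/2$, and
\begin{equation*}
-\tfrac12M_{l+1}\le-\tfrac12M_l\le(s-1)M_l-K_l .
\end{equation*}
Thus \eqref{bar} holds everywhere, and Lemma~\ref{L-trap} applies.
\end{IEEEproof}

\begin{cor}
\label{C-poly}
Under Assumptions 1--5, there is a schedule with $K_l=O(l^3)$ that corrects every non-codeword elementary TS.
No geometric schedule of rate below $\dv-1$ does so.
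\end{cor}
\begin{IEEEproof}
Let $\gamma_l=s-l^{-1/2}$ if $s^{i^2}\le l<s^{i^2}+i$ for some integer $i\ge2$, and let $\gamma_l=(l+5)/(l+3)$ otherwise.
The ratios in the bursts are at least $7/4$, which exceeds $(l+5)/(l+3)$.
Hence $K_l\ge K_0(l+3)(l+4)/12$, and Assumption~\ref{A-sched} holds.
If burst $i$ is the last to begin before iteration $l$, the bursts contribute an extra factor of at most $s^{2+\dots+i}\le s^{i^2}\le l$.
So $K_l=O(l^3)$.
The bursts have unbounded length and ratios tending to $s$, so $\hat\gamma=s$.
Both claims now follow from Theorem~\ref{T-univ}.
\end{IEEEproof}

The floors in Theorems~\ref{T-sharp} and~\ref{T-univ} are therefore caused by the schedule.
The same hosts are decoded successfully with levels that are eventually exponentially smaller.

\begin{remk}
The proof of Theorem~\ref{T-univ} also bounds the length of the bursts from below.
Take $\gamma$ from \eqref{scale} with $\tau=2s$, so that $\Psi_h(\gamma)\to2$.
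For large $h$, a schedule that corrects $S_h$ must violate \eqref{noburst} for every $l_0$.
Since $K_{l+j}\le s^jK_l$, a violation requires $j>\ln(3/2)/\ln(s/\gamma)$, which is of order $1/(s-r_h)$.
\end{remk}

One might still expect each TS to have a critical rate of its own, with success above it and failure below it.
Our last example shows that this is false in general, even for geometric schedules.

\begin{exmp}
Let $\dv=12$.
Take seven \emph{core} nodes forming a complete graph, and join them to seven \emph{rim} nodes by a $6$-regular bipartite graph.
As before, the edges are degree-two checks.
Give each rim node six degree-one checks.
Let $z_1$, $z_2$, and $z_3$ be the values on core-to-core, core-to-rim, and rim-to-core messages.
Then
\begin{equation*}
\A\z-\vect{u}=(5z_1+6z_3,\ \ 6z_1+5z_3,\ \ 5z_2-6).
\end{equation*}
The inequality $\gamma\le5-6/\gamma$ holds exactly for $2\le\gamma\le3$.
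For these rates, $\z=(1,1,-1/\gamma)$ satisfies \eqref{bar} with $M_l=K_l$.

For any other $\gamma\in(1,11)$, take the fixed point of Remark~\ref{R-fix}.
It has $z_3\le-1/\gamma$.
If $z_1\ge0$, then $(5-\gamma)z_1\ge6/\gamma$, which together with $z_1\le1$ forces $2\le\gamma\le3$.
So $z_1<0$, and then $z_2<0$ as well.
The set is thus corrected for $1<\gamma<2$, traps the decoder for $2\le\gamma\le3$, and is corrected again for $3<\gamma<11$.
Slow growth helps here because the correct messages from the rim, of relative size $1/\gamma$, carry more weight.
\end{exmp}

\section{Conclusion}

For isolated elementary TSs and the schedules studied here, our results confirm that the growth sought by Sun and by Butler and Siegel is sufficient.
They do so for the exact SPA on graphs with cycles, with no assumption on the variance of the LLRs.
That growth is not necessary.
The rate $r$ can be replaced by $2r-(\dv-1)$, the factor of two is optimal, and the growth need only occur in bursts.

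The results are asymptotic in the block length.
They do not cover short codes such as the Margulis code itself, whose TSs are not isolated.
Our lower bounds establish a floor that is independent of the length, but they do not estimate its height, which may be very small.
The best possible bound at a given non-integer $r$ also remains open.

\end{document}
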